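# A RESTARTED DESCENT PRP METHOD THAT IS ACCELERATED WITHOUT AVERAGING WHEN THE HESSIAN IS LIPSCHITZ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nosratipour and Amini proved that the gradients generated by the PRP conjugate gradient method tend to zero if its Armijo-type line search starts from a short step computed from a known Lipschitz constant. We give a line search and a restart schedule that need no such constant. For a function that is bounded below and has a Lipschitz gradient, the new method has sufficient descent and square summable gradients. If the Hessian is also Lipschitz, the same method produces an iterate with $\|\nabla f(x_k)\|\le\epsilon$ within $O(\epsilon^{-7/4})$ iterations and evaluations. No convexity is assumed, and the bound has no dependence on the dimension and no logarithmic factor. It holds at one of the monotone line search iterates themselves: the method forms no averaged point and takes no separate negative curvature step.

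**Keywords:** Unconstrained optimization, PRP conjugate gradient method, sufficient descent, global convergence, worst-case complexity.

**AMS Subject Classification:** 90C30, 65K05, 90C60

## 1. Introduction

We consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ has a continuous gradient $g$ and need not be convex. A nonlinear conjugate gradient (CG) method starts with $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

The Polak–Ribière–Polyak (PRP) method takes

$$\beta_{k+1}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2}. \tag{3}$$

A *restart* replaces $d_k$ by $-g_k$. Under (3), this has the same effect as inserting a step of length zero.

With exact line searches, the PRP method converges for strongly convex functions [15], but Powell [17] showed that it can cycle in general. Grippo and Lucidi [5] and Dai [4] restored convergence by changing the line search. Nosratipour and Amini [13] simplified these searches by backtracking from $(1-c)\|g_k\|^2/(L\|d_k\|^2)$, where $c\in(0,1)$ and $L$ is a Lipschitz constant of $g$. They obtained sufficient descent and $\lim\|g_k\|=0$. Their theorem requires a valid $L$ and states no rate.

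Later work bounds the number of iterations needed to reach $\|g_k\|\le\epsilon$. For restarted or modified nonlinear CG methods, the dimension-free bounds of Chan-Renous-Legoubin and Royer [3], Neumaier, Kimiaei and Azmi [12], and Mohammad et al. [11] are of order $\epsilon^{-2}$ at best. That order cannot be improved when only the gradient is Lipschitz [2].

When the Hessian is also Lipschitz, other methods are faster. Carmon et al. [1] and Jin, Netrapalli and Jordan [8] reach the order $\epsilon^{-7/4}$, up to logarithms, by combining accelerated gradient steps with negative curvature steps. The Newton-CG method of [18] has a similar guarantee. Li and Lin [9] removed the logarithms, and Marumo and Takeda [10] removed the need to know the constants. These last two results bound the gradient at an *average* of the iterates.

For CG methods, the difference between iterates and averages matters. Even on convex quadratics, the classical CG iterates can need a number of steps of order $\epsilon^{-2}$ to reach a gradient of norm $\epsilon$ (see §4). An estimate for averaged points therefore does not control the sequence $\|g_k\|$ studied in [13].

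Our aim is to accelerate that sequence. Under the assumptions of [13], and without knowing any constant of $f$, we obtain sufficient descent and $\sum\|g_k\|^2<\infty$. If in addition the Hessian is Lipschitz, we prove

$$\min_{j\le k}\|g_j\|=O(k^{-4/7}). \tag{4}$$

The main idea is to regard a PRP run as a gradient flow with a delay. We restart more and more often as a chosen iterate approaches, and less and less often after it. At this iterate, the part of the gradient belonging to positive curvature is controlled by the earlier steps. The part belonging to negative curvature is controlled by the later steps.

Several ingredients are borrowed. The weights $1/\|g_j\|^2$ go back to Hestenes and Stiefel [7]. On quadratics, our notion of time is the modulus of the derivative at zero of the residual polynomial, which is standard in regularization theory [6]. Powell [16] used the orthogonality of successive gradients as a restart test, and our propagation of conjugacy errors resembles Paige's analysis of the Lanczos method [14]. Freezing the Hessian and splitting its spectrum follows [8, 9], and estimating both Lipschitz constants during the run follows [10]. Integrating the two spectral parts in opposite time directions is the classical Lyapunov–Perron device.

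Section 2 describes the algorithm and its elementary properties. Section 3 proves convergence and the rate. Section 4 gives comparisons and a consequence for convex functions.

**Notation.** We use the Euclidean norm and its operator norm, and write $f_k=f(x_k)$, $g_k=g(x_k)$ and $\Delta=f_0-\inf f$.

## 2. New algorithm

Assumptions (H1) and (H2) are those of [13]. Assumption (H3) is used only for acceleration.

**(H1)** The function $f\in C^1(\mathbb R^n)$ is bounded below on $\mathcal L=\{x: f(x)\le f_0\}$.

**(H2)** The gradient is $L_*$-Lipschitz on an open convex set $S\supseteq\mathcal L$.

**(H3)** The Hessian exists and is $M_*$-Lipschitz on $\mathbb R^n$.

The algorithm keeps estimates $L$ and $M$, with arbitrary initial values $L_0,M_0>0$. We put $\bar L=\max\{L_0,4L_*\}$ and $\bar M=\max\{M_0,2M_*\}$.

We work with the scaled quantities

$$G_k=\|g_k\|^2,\quad q_k=-\frac{d_k}{G_k},\quad a_k=\alpha_kG_k,\quad c_k=g_k^Tq_k,\quad \gamma_k=1-\frac{g_k^Tg_{k-1}}{G_k}, \tag{5}$$

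so that $x_{k+1}=x_k-a_kq_k$. At a restart, $q_k=g_k/G_k$ and we set $W_k=V_k=1/G_k$. Otherwise,

$$q_k=\gamma_kq_{k-1}+\frac{g_k}{G_k},\qquad W_k=\gamma_kW_{k-1}+\frac1{G_k},\qquad V_k=V_{k-1}+\frac1{G_k}. \tag{6}$$

The first relation is exactly the PRP update (2)–(3), and the other two define $W_k$ and $V_k$. We call $t_k=a_kW_k$ the *duration* of step $k$.

**Gradient steps.** A gradient step is a restart with $\alpha_k=1/L$. It has $a_k=G_k/L$ and duration $1/L$. It is accepted if

$$\|g(x_k-g_k/L)-g_k\|\le\tfrac12\|g_k\|\quad\text{and}\quad f(x_k-g_k/L)\le f_k-\frac{G_k}{2L}. \tag{7}$$

**Sweeps.** The iterations are grouped into sweeps. A sweep starting at $x_k$ fixes

$$\begin{gathered}\mu=\min_{j\le k}\|g_j\|,\qquad \sigma=\frac{\mu}{1000},\qquad N=\Big\lfloor\Big(\frac{10L^2}{M\mu}\Big)^{1/5}\Big\rfloor,\\ T=\frac{N^{5/2}}L,\qquad A=\sigma^2T,\qquad \tau_i=\frac{T}{i^{5/2}}\quad(1\le i\le N).\end{gathered} \tag{8}$$

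In particular, $\tau_i\ge1/L$ and $M\sigma T^2\le1/100$.

**Cycles.** A cycle with quota $\tau$ is a restart followed by PRP steps. At $x_k$, let $t$ be $\tau$ minus the durations already used in the cycle. The step is rejected at once unless

$$c_k\ge\tfrac34\quad\text{and}\quad V_k\le2W_k. \tag{9}$$

If (9) holds, put $\bar a=\min\{A,t/W_k\}$ and

$$\kappa(a)=\frac{G_k-g_k^Tg(x_k-aq_k)}{aG_k},\qquad \Psi(a)=\frac1{\max\{1/\bar a,\kappa(a)\}},\qquad a_k=\Psi(\Psi(\bar a)). \tag{10}$$

Thus we make two secant iterations for the equation $g_k^Tg(x_k-aq_k)=0$. The step is *cut* if $a_k=\bar a$ and *full* otherwise. It is accepted if the Armijo-type condition

$$f_{k+1}\le f_k-\tfrac14a_k=f_k-\tfrac14\alpha_k\|g_k\|^2 \tag{11}$$

holds and, in addition,

$$G_k\le2La_k,\qquad\text{or the step is cut and } G_k\le4G_{k+1}. \tag{12}$$

The cycle ends after a cut step. It also ends after a full step with $W_{k+1}>\sigma^{-2}$, in which case it is called *saturated*.

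**Algorithm 1: PRP method with graded restarts**

Input: $x_0\in\mathbb R^n$, $L=L_0>0$ and $M=M_0>0$. Repeat the following sweep, stopping if a zero gradient is found.

1. Compute the parameters (8).
2. Perform cycles with quotas $\tau_1,\dots,\tau_N$, then $2N$ gradient steps, then cycles with quotas $\tau_N,\dots,\tau_1$. Leave Step 2 at the current iterate $x_k$ as soon as one of the following occurs. The first two conditions are checked at every iterate, including the first and the last.
   - (S1) $\|g_k\|\le\mu/2$.
   - (S2) $G_k\ge LA$, or the accepted $a_j$ of this sweep sum to at least $A$.
   - (S3) The step from $x_k$ is rejected.
3. Double $L$ as many times as needed, possibly none, for (7) to hold. Take a gradient step.
4. If neither (S1) nor (S2) occurred and $L$ was not doubled, double $M$.

Only accepted steps count as iterations. If $N=0$, then (S2) holds at once and the sweep consists of one gradient step. From now on we assume that no gradient $g_k$ vanishes. Otherwise the estimates below hold up to termination.

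**Lemma 2.1.** *Under (H1) and (H2), Algorithm 1 is well defined, $f_k$ decreases, and $L\le\bar L$ throughout.*

*Proof.* Accepted steps decrease $f$, so $x_k\in\mathcal L$. It suffices to prove (7) when $L\ge2L_*$. Let $b$ be the supremum of those $s\le1/L$ for which the segment $[x_k,x_k-sg_k]$ lies in $S$. For $0\le s<b$, (H2) gives $f(x_k-sg_k)\le f_k-sG_k/2$. By continuity this also holds for $s=b$, so $x_k-bg_k\in\mathcal L\subseteq S$. Since $S$ is open, $b=1/L$, and both parts of (7) follow. □

**Lemma 2.2.** *Under (H1) and (H2), every sweep is finite and*

$$\sum_{k\ge0}\|g_k\|^2\le40\bar L\Delta. \tag{13}$$

*Proof.* Call a step *long* if $G_k\le2La_k$. Every accepted step satisfies (11), so a long step has $G_k\le8\bar L(f_k-f_{k+1})$.

Gradient steps and accepted full steps are long. If the first step of a cycle is cut, then $a_k=\min\{A,\tau_iG_k\}\ge G_k/L$, so it is long too. A step that is not long is therefore cut, satisfies $G_k\le4G_{k+1}$, and is followed by a long step. Summation gives (13). Since $\|g_k\|>\mu/2$ as long as Step 2 continues, every sweep is finite. □

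**Lemma 2.3.** *A sweep with $N\ge1$ has at most $131N^{5/4}$ iterations.*

*Proof.* Suppose that a cycle with quota $\tau_i$ has $m$ full steps. Summing over these steps, we have $\sum a_k\le2A$ and, by (9), $\sum a_kV_k\le2\tau_i$. Also $V_k\le2W_k\le2\sigma^{-2}$. By (12) and Hölder's inequality,

$$\sum G_kV_k^{9/10}\le2L(2A)^{1/10}(2\tau_i)^{9/10}.$$

The increments of $V_k$ are $1/G_k$, so comparison with an integral gives

$$\sum G_k^{-1}V_k^{-9/10}\le10(2\sigma^{-2})^{1/10}.$$

The Cauchy–Schwarz inequality now yields $m^2\le49LT^{1/10}\tau_i^{9/10}$, that is, $m\le7N^{5/4}i^{-9/8}$. Since $\sum_i i^{-9/8}\le9$, the sweep has at most $126N^{5/4}$ full steps. It has at most $4N+1$ other steps. □

## 3. Convergence analysis

In the next two lemmas we assume (H3) and fix a sweep with $N\ge1$ and $M\ge M_*$. With $\eta=1/100$, the parameters (8) satisfy

$$MA^2\sigma^{-3}\le\eta,\qquad MAT\le\eta\sigma,\qquad M\sigma T\le\eta L. \tag{14}$$

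Suppose that $G_k<LA$ and that (7) holds. The segment from $x_k$ to $x_k-g_k/L$ has length at most $\sigma T$, and its mean Hessian $\tilde H$ satisfies $\|\tilde Hg_k\|\le\frac L2\|g_k\|$. By (14),

$$\|\nabla^2f(x_k)g_k\|\le0.51L\|g_k\|. \tag{15}$$

We first show that a cycle approximately keeps the local identities of the linear CG method.

**Lemma 3.1.** *Number the iterates of a cycle from $0$. Suppose that steps $0,\dots,k-1$ are accepted and full, and that (S1) fails at $x_k$. Then*

$$\sum_{j=1}^k|\gamma_j-1|\le2\eta^2,\qquad |c_k-1|\le13\eta,\qquad \|q_k\|^2\le2W_k,\qquad \gamma_k\|q_{k-1}\|\le\|q_k\|, \tag{16}$$

*where the last inequality concerns $k\ge1$. If the cycle attempts a step from $x_k$ and (7) holds at $x_k$, then this step is accepted.*

*Proof.* We use induction. For $k=0$ we have $c_0=1$ and $\|q_0\|^2=W_0$. Assume that (16) holds up to $k$ and that a step is attempted from $x_k$.

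Any product of the $\gamma_j$, $j\le k$, in which each factor occurs at most twice lies in $[0.999,1.001]$. Hence (9) holds. Let $x_{k+1}$ be the proposed point and put $z_j=a_j/A$. The stopping rules give

$$\|g_j\|\ge\sigma,\qquad G_j<LA,\qquad \|q_j\|\le\sqrt2/\sigma,\qquad z_j\le1\quad(j\le k),\qquad \sum_{j\le k}z_j\le2.$$

*Accuracy of the line search.* Let $H(a)$ be the mean Hessian on $[x_k,x_k-aq_k]$. Then $\kappa(a)=g_k^TH(a)q_k/G_k$. Hence $\kappa$ is Lipschitz with constant

$$\frac{M\|q_k\|^2}{2\|g_k\|}\le\Lambda:=\frac{\eta\sigma}{A^2\|g_k\|}.$$

Put $a'=\Psi(\bar a)$. By (10), $|1/a_k-1/a'|\le\Lambda A$, and so $|a_k-a'|\le\Lambda A^2a_k$. Moreover $a_k\kappa(a')\le1$, with equality for a full step. Therefore $\phi_k:=g_{k+1}^Tg_k/G_k=1-a_k\kappa(a_k)$ satisfies

$$\phi_k\ge-\frac{\eta^2z_k^2\sigma^2}{G_k},\qquad\text{and}\qquad|\phi_k|\le\frac{\eta^2z_k^2\sigma^2}{G_k}\ \text{ if the step is full}. \tag{17}$$

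*Loss of conjugacy.* Let $H_j$ be the mean Hessian on $[x_j,x_{j+1}]$, so that $g_{j+1}-g_j=-a_jH_jq_j$. Put $\nu_0=0$ and $\nu_j=\gamma_jq_{j-1}^TH_jq_j$. By (6),

$$a_jq_j^TH_jq_j=1-\phi_j+a_j\nu_j. \tag{18}$$

For $j<k$, the definition of $\gamma_{j+1}$ gives $q_{j+1}^TH_jq_j=\gamma_{j+1}(q_j^TH_jq_j-1/a_j)$. Consequently

$$\nu_{j+1}=\gamma_{j+1}^2(\nu_j-\phi_j/a_j)+\gamma_{j+1}q_j^T(H_{j+1}-H_j)q_{j+1}.$$

Comparing both mean Hessians with $\nabla^2f(x_{j+1})$ and using (14), we get

$$2\sigma^{-2}\|H_{j+1}-H_j\|\le\sqrt2\,\eta(z_j+z_{j+1})/A. \tag{19}$$

By (17), $A|\phi_j|/a_j\le\eta^2z_j$ for $j<k$. Solving the recurrence gives

$$A|\nu_j|\le1.001\,(2\eta^2+4\sqrt2\,\eta)\le6\eta\qquad(j\le k). \tag{20}$$

*Acceptance.* The error bound for the trapezoidal rule gives

$$f_k-f_{k+1}\ge a_kc_k-\tfrac12a_k^2q_k^TH_kq_k-\tfrac{M}{12}\|a_kq_k\|^3.$$

By (14), (16)–(18) and (20), the right side is at least $a_k[1-13\eta-\frac12(1+7\eta)-\eta]\ge a_k/4$. This proves (11).

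For $k\ge1$, expanding $g_k/G_k=q_k-\gamma_kq_{k-1}$ gives

$$\frac{g_k^TH_kg_k}{G_k^2}=\kappa(a_k)-\nu_k+\gamma_k^2q_{k-1}^TH_kq_{k-1}.$$

Step $k-1$ is full, so (17), (18) and (20) show that $q_{k-1}^TH_{k-1}q_{k-1}>0$. By (19), the last term above is at least $-3\eta/A$. Thus

$$\kappa(a_k)\le g_k^TH_kg_k/G_k^2+9\eta/A,$$

and this also holds for $k=0$.

Now assume (7). From (15), $\|H_k-\nabla^2f(x_k)\|\le\eta L$ and $G_k<LA$, we obtain $\kappa(a_k)\le L/G_k$. If $G_k>2La_k$, it follows that $\phi_k>1/2$. Then the step is cut by (17), and $\|g_{k+1}\|\ge\|g_k\|/2$. This proves (12).

*The induction step.* Suppose that step $k$ is accepted and full, and that (S1) fails at $x_{k+1}$. Here (7) is not needed. By (17),

$$|\gamma_{k+1}-1|=|\phi_k|G_k/G_{k+1}\le\eta^2z_k^2.$$

Adding the same bounds for the earlier steps gives the first part of (16). Next, (6) and (18) give

$$c_{j+1}-1=\gamma_{j+1}(c_j-1+\phi_j-a_j\nu_j)\qquad(j\le k).$$

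Hence $|c_{k+1}-1|\le1.001\cdot2(\eta^2+6\eta)\le13\eta$. Finally,

$$\|q_{j+1}\|^2=\gamma_{j+1}^2\|q_j\|^2+\frac{2c_{j+1}-1}{G_{j+1}},\qquad 0<2c_{j+1}-1\le1.26.$$

This gives the last part of (16). Solving this recurrence and comparing it term by term with the one for $W_j$ gives the third part. □

The next lemma is the main step. It explains the choice of quotas.

**Lemma 3.2.** *One of (S1), (S2) and (S3) occurs during the sweep.*

*Proof.* Suppose that none occurs. Then $\sum a_k<A$ over Step 2, and each cycle either uses its whole quota or is saturated. Let $x^\circ$ be the iterate reached after $N$ of the $2N$ central gradient steps. Put

$$g^\circ=g(x^\circ),\qquad H=\nabla^2f(x^\circ),\qquad \tilde g(x)=g^\circ+H(x-x^\circ).$$

We will show that $\|g^\circ\|\le500\sigma=\mu/2$, which contradicts the failure of (S1).

*A delayed gradient flow.* Let $X(t)$ be the polygonal path through the iterates of Step 2, with $X(0)=x^\circ$, that traverses step $k$ in time $t_k$. Its velocity on that step is $-v_k$, where $v_k=q_k/W_k$. By (16), $t_k\|v_k\|^2\le2a_k$, and this holds for gradient steps too. Hence

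$$\int\|\dot X\|^2dt\le2A,\qquad \|g(X(t))-\tilde g(X(t))\|\le\tfrac M2\|X(t)-x^\circ\|^2\le MA|t|. \tag{21}$$

Consider a cycle with quota $\tau_i$, numbered from $0$. By (6) and (16), $v_k$ is a convex combination of $g_0,\dots,g_k$. Let $\bar x_k$ be the same combination of $x_0,\dots,x_k$. This point is used only in the proof. We have $\bar x_0=x_0$ and

$$W_k(x_k-\bar x_k)=\gamma_k\big[W_{k-1}(x_{k-1}-\bar x_{k-1})-t_{k-1}q_{k-1}\big].$$

Induction with the last part of (16) gives $\|x_k-\bar x_k\|\le(t_0+\dots+t_{k-1})\|v_k\|$.

During step $k$, write $v=v_k$, $\xi=X(t)-\bar x_k$ and $r=v_k-\tilde g(\bar x_k)$. With $h(t)=\tilde g(X(t))$, we obtain

$$h=v-r+H\xi,\qquad \|\xi\|\le\tau_i\|v\|. \tag{22}$$

Since $\dot h=-Hv$, it follows that

$$\dot h=-Hh+H^2\xi-Hr. \tag{23}$$

Relations (22) also hold at the last point $x_k$ of a saturated cycle, with $v_k$ and $\bar x_k$ computed before the restart. At that point $\|v_k\|^2\le2/W_k<2\sigma^2$.

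*Endpoints.* Put $u_i=N/L+\sum_{j=i+1}^N\tau_j$. Since $N/L=TN^{-3/2}$, comparison with an integral gives $u_i\ge\frac23T(i+1)^{-3/2}\ge\frac15Ti^{-3/2}$. Thus

$$\tau_i\le5u_i,\qquad u_i+\tau_i\le3T,\qquad \sum_i\frac{\tau_i^3}{u_i^4}\le\frac{625}T\sum_ii^{-3/2}\le\frac{1875}T. \tag{24}$$

We treat the sides $t<0$ and $t>0$ separately, and choose one time on each side.

- If the side contains a saturated cycle, take the one nearest to $x^\circ$ and choose the time of its last point.
- Otherwise the outermost cycle has duration $T$. By (21), we can choose a time in it at which $\|v\|^2\le2A/T=2\sigma^2$.

Let $U$ be the absolute value of the chosen time. In both cases, (22) holds there with $\|v\|\le\sqrt2\sigma$.

All cycles nearer to $x^\circ$ than the chosen one use their whole quotas. So if cycle $i$ is the chosen cycle or a nearer one, its times satisfy $u_i\le|t|\le u_i+\tau_i$. The vector $r$ is a convex combination of values of $g-\tilde g$ on that cycle. By (21) and (24),

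$$\|r\|\le MA(u_i+\tau_i)\le MA\min\{6|t|,3T\}. \tag{25}$$

*The central steps.* Let $P_+$ and $P_-$ be the spectral projectors of $H$ for the intervals $[0,L]$ and $[-L,0)$. Put $B=I-H/L$ and $\rho_j=(g-\tilde g)(X(j/L))$. For $-N\le j<N$,

$$h\Big(\frac{j+1}L\Big)=Bh\Big(\frac jL\Big)-\frac HL\rho_j,\qquad\|\rho_j\|\le\frac{MA|j|}L.$$

Solve this recurrence forwards on the range of $P_+$, and backwards on the range of $P_-$, where $B$ is invertible. Since $h(0)=g^\circ$ and $u_N=N/L$, we get

$$P_+g^\circ=B^NP_+h(-u_N)-\sum_{j=1}^NB^{j-1}P_+\frac HL\rho_{-j},$$

$$P_-g^\circ=B^{-N}P_-h(u_N)+\sum_{j=1}^{N}B^{-j}P_-\frac HL\rho_{j-1}.$$

For $s\in[0,1]$, both $s(1-s)^{j-1}$ and $s(1+s)^{-j}$ are at most $1/j$. Hence each sum has norm at most $MAN/L\le MAT$.

*The cycles.* For $u\ge u_N$, define

$$E_+(u)=B^Ne^{-(u-u_N)H}P_+,\qquad E_-(u)=B^{-N}e^{(u-u_N)H}P_-.$$

On an eigenvector of $H$ with eigenvalue $\lambda$, each of these matrices acts as a scalar in $[0,e^{-|\lambda|u/2}]$. For $E_-$ this uses $\ln(1+s)\ge s/2$ on $[0,1]$. Therefore

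$$\|E_\pm(u)\|\le1,\qquad\|E_\pm(u)H\|\le\frac1u,\qquad\|E_\pm(u)H^2\|\le\frac3{u^2}.$$

Apply variation of constants to (23), on $[-U,-u_N]$ for $P_+$ and on $[u_N,U]$ for $P_-$. This gives

$$\|P_\pm g^\circ\|\le MAT+\|E_\pm(U)h(\mp U)\|+\int_{u_N}^U\Big(\frac{3\|\xi(\mp u)\|}{u^2}+\frac{\|r(\mp u)\|}u\Big)du. \tag{26}$$

By (22), (24) and (25), the endpoint term is at most $6\sqrt2\sigma+3MAT$, and the integral involving $r$ is at most $18MAT$. By the Cauchy–Schwarz inequality, (21), (22) and (24), the integral involving $\xi$ is at most

$$3\sqrt{2A}\Big(\sum_i\frac{\tau_i^3}{u_i^4}\Big)^{1/2}\le75\sqrt6\,\sigma.$$

Using (14), we conclude that

$$\|P_\pm g^\circ\|\le(75\sqrt6+6\sqrt2+22\eta)\sigma\le200\sigma.$$

Finally, the gradient step from $x^\circ$ was accepted, so (15) holds there. The component of $g^\circ$ belonging to eigenvalues outside $[-L,L]$ thus has norm at most $0.51\|g^\circ\|$. It follows that

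$$(1-0.51^2)\|g^\circ\|^2\le2(200\sigma)^2.$$

Hence $\|g^\circ\|<500\sigma$, which is the required contradiction. □

**Theorem 3.1.** *Suppose that (H1) and (H2) hold, and run Algorithm 1 with any $L_0,M_0>0$.*

*(i) Every iteration satisfies $f_{k+1}<f_k$ and $g_k^Td_k\le-\frac34\|g_k\|^2$. Moreover $\sum_k\|g_k\|^2\le40\bar L\Delta$, and so $\lim_{k\to\infty}\|g_k\|=0$.*

*(ii) If (H3) also holds, then for every $\epsilon>0$ the first index $k_\epsilon$ with $\|g_{k_\epsilon}\|\le\epsilon$ satisfies*

$$k_\epsilon\le C\bar L^{1/2}\Big(\frac{\bar M^{1/4}\Delta}{\epsilon^{7/4}}+\frac1{(M_0\epsilon)^{1/4}}\Big)+\log_2\frac{\bar L}{L_0}, \tag{27}$$

*where $C$ is an absolute constant. In particular, (4) holds.*

*(iii) Each iteration uses at most four gradient and two function evaluations. In addition, the whole run uses at most $1+\log_2(\bar L/L_0)$ further evaluations of each kind.*

*Proof.* Part (i) follows from (9) and Lemmas 2.1 and 2.2.

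For (iii), a step of a cycle costs three gradients and one function value, and a gradient step costs one of each. At most one rejected proposal precedes an accepted step, and that step is then a gradient step. The initial point and each doubling of $L$ cost one more evaluation of each kind.

We turn to (ii), and first show that $M$ is never doubled once $M\ge M_*$. This is clear if $N=0$. If $N\ge1$ and neither (S1) nor (S2) occurs, then a step is rejected by Lemma 3.2. At that iterate (7) fails, by Lemma 3.1 for a step of a cycle and by definition for a gradient step. So $L$ is doubled and $M$ is unchanged. Hence $M\le\bar M$ throughout.

Call a sweep *productive* if (S2) occurs and $L$ is not doubled. A productive sweep with $N\ge1$ decreases $f$ by at least $A/4$. This follows from (11) if $\sum a_j\ge A$, and from Step 3 if $G_k\ge LA$. By Lemma 2.3 and $N\ge\frac12(10L^2/(M\mu))^{1/5}$, its average decrease per iteration is at least

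$$\frac{\sigma^2N^{5/4}}{524L}\ge\frac{\mu^{7/4}}{C_1\bar L^{1/2}\bar M^{1/4}} \tag{28}$$

for an absolute constant $C_1\ge2$. A productive sweep with $N=0$ has one iteration, decreases $f$ by at least $\mu^2/(2L)$, and has $\mu>10L^2/M$. The right side of (28) is therefore a lower bound in this case too.

Every sweep that starts before $k_\epsilon$ has $\mu>\epsilon$. The productive ones among them thus contain at most $C_1\bar L^{1/2}\bar M^{1/4}\Delta\epsilon^{-7/4}$ iterations in total.

An unproductive sweep with $N=0$ doubles $L$, so there are at most $\log_2(\bar L/L_0)$ of these, with one iteration each. By Lemma 2.3, any other unproductive sweep has at most

$$131\Big(\frac{10L^2}{M\mu}\Big)^{1/4}$$

iterations. After such a sweep, either $\mu$ is at least halved, or $L$ is at least doubled, or $M$ is doubled. All three quantities are monotone, and $\mu>\epsilon$, $L\le\bar L$ and $M\ge M_0$. For each of the three types, the costs are therefore bounded by a geometric series. Its sum is at most an absolute multiple of $\bar L^{1/2}(M_0\epsilon)^{-1/4}$. Adding these bounds proves (27). □

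## 4. Discussion

**The method of [13] does not satisfy (27).** Let $\psi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\epsilon\le1$, take $f'=2\epsilon\psi$ and $x_0=1+1/\epsilon$. Then $\Delta\le4$, and (H2) and (H3) hold with constants independent of $\epsilon$. Run the method of [13] with such a constant $L$. On $[1,\infty)$ the PRP parameter vanishes and each step has length at most $2\epsilon/L$. Hence at least $L/(2\epsilon^2)$ iterations are needed.

**The classical CG method does not satisfy (27) either.** We use a variant of the familiar tridiagonal quadratic. Let $J$ have diagonal $(1,2,\dots,2)$ and adjacent off-diagonal entries $-1$. Take

$$f(x)=\tfrac12x^TJx-2\epsilon e_1^Tx,\qquad x_0=0,\qquad n=\lceil\epsilon^{-2}\rceil,$$

where $\epsilon\le1$ and the $e_j$ are the coordinate vectors. With exact line searches and no restarts, induction gives

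$$g_k=-2\epsilon e_{k+1},\qquad d_k=2\epsilon(e_1+\dots+e_{k+1}),\qquad\alpha_k=1\qquad(k<n).$$

Here $\|J\|\le4$, the Hessian is constant, and $\Delta=2\epsilon^2n\le4$. Nevertheless $k_\epsilon=n\ge\epsilon^{-2}$. The mean of $x_0,\dots,x_k$ has the much smaller gradient norm $2\epsilon/\sqrt{k+1}$. The graded restarts of Algorithm 1 carry such a gain over to the iterates.

**A local form of (H3).** The proofs in §3 use the Hessian only on the convex hull of the points within distance $\sqrt2\sigma T\le(\|g_0\|/M_0)^{1/2}$ of $\mathcal L$. It is enough to assume (H3) there. In particular, all of Theorem 3.1 applies to every $C^3$ function whose level set $\mathcal L$ is bounded.

Since the method is monotone, it also has a rate for the last function value under a gradient inequality.

**Corollary 4.1.** *Suppose that (H1)–(H3) hold and that $f(x)-\inf f\le R\|g(x)\|$ on $\mathcal L$. This inequality holds, for example, if $f$ is convex and $\mathcal L$ has diameter at most $R$. Then $f_k-\inf f=O(k^{-4/3})$.*

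*Proof.* Fix $\delta\in(0,1]$. Consider the sweeps that start with $f_k-\inf f\in(2^j\delta,2^{j+1}\delta]$, where $j\ge0$. By monotonicity they have $\mu>2^j\delta/R$, and their total decrease is at most $2^{j+1}\delta$. By (28), the productive ones contain $O((2^j\delta)^{-3/4})$ iterations. Summing over $j$ gives $O(\delta^{-3/4})$. As in the proof of Theorem 3.1, the unproductive sweeps with $\mu>\delta/R$ contain $O(\delta^{-1/4})$ iterations. □

## 5. Conclusion

Under the assumptions of Nosratipour and Amini, the proposed PRP method keeps sufficient descent and $\|g_k\|\to0$, and it needs no Lipschitz constant. When the Hessian is Lipschitz, one of its own iterates reaches gradient norm $\epsilon$ within $O(\epsilon^{-7/4})$ evaluations. On the same class, both their method and the classical CG method can need a number of iterations of order $\epsilon^{-2}$. The price is a restart schedule and up to four gradient evaluations per iteration instead of one. The constants were chosen to keep the proofs short, and we make no claim about numerical performance.
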